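# Chernoff's Distribution and the Reward Loss of MUD Scheduling in Overloaded Queues with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an overloaded queue in which each job has a deadline and a reward, and ask how much reward is lost by the Maximum Utility with Dropping (MUD) policy of Raviv and Leshem. We assume Poisson arrivals, unit service times, and independent continuous rewards and deadlines with finite means. The rewards have positive density at the level where demand equals capacity. The deadlines are distributed as $nX$, where $X$ has positive density at zero. We prove that, as $n\to\infty$, the transition from dropped to served rewards has width of order $n^{-1/3}$ and follows Chernoff's distribution. We then prove that the loss per unit time against the best policy, online or clairvoyant, is asymptotic to an explicit constant times $n^{-2/3}$. A fixed admission threshold, tuned to the traffic, reduces the loss to $O(\log n/n)$.

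## I. Introduction

A congested link has to discard packets. When packets differ in value and urgency, its scheduler should discard the least valuable ones and deliver the others on time. In a fluid model this is easy: serve every packet whose reward exceeds the level at which demand equals capacity. A practical scheduler may not know this cutoff. In this paper we ask how accurately a scheduler finds it by looking only at its own queue.

Panwar, Towsley and Wolf [1] proved optimality properties of the Earliest Deadline First (EDF) policy for the number of jobs served. Kruk, Lehoczky, Ramanan and Shreve [2] determined the work that EDF loses in heavy traffic. These models have no rewards. Givan, Chong and Chang [3] and Hajek and Seri [4] studied unit jobs of several classes and obtained sample-path optimality properties. For adversarial input, Veselý, Chrobak, Jeż and Sgall [5] attained the optimal deterministic competitive ratio. Their algorithm is built on the *plan*, the most valuable feasible set of pending jobs.

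Raviv and Leshem [6] proposed MUD, which uses no traffic statistics. It keeps the queue in EDF order, and when an arrival makes some job late, it drops the cheapest job involved. For deterministic service they showed that MUD serves as many jobs as EDF and, under additional assumptions, collects more reward. They also stated an optimality theorem for two reward values. For general rewards they place MUD somewhere between EDF and the ideal, and report good results in simulations with long exponential deadlines. We know of no earlier result that determines the gap.

The answer involves a law from statistics. Let $B$ be a two-sided standard Brownian motion and let
$$Z=\operatorname*{argmax}_{u\in\mathbb R}\,\{B(u)-u^2\}.$$
This variable appeared in Chernoff's work on mode estimation [7] and in Prakasa Rao's on monotone densities [8]. The maximizer is almost surely unique, has a symmetric density and finite moments, and satisfies $\mathbb EZ^2\approx0.26356$ [9], [10].

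Our model, stated precisely in Section II, has the following features:

- Arrivals are Poisson with rate $\lambda>1$, and service takes one time unit.
- Rewards are continuous, with density $f>0$ at the fluid cutoff $w^*$.
- Deadlines are independent of rewards and distributed as $nX$, where $X$ is continuous and has density $g>0$ at zero.

We prove that, as $n\to\infty$, the drop probabilities of MUD are those of a random reward threshold
$$w^*+\frac{(4g/n)^{1/3}}{\lambda f}\,Z$$
(Theorem 1). Its loss per unit time against the fluid bound is asymptotic to
$$2^{1/3}\,\mathbb EZ^2\;\frac{g^{2/3}}{\lambda f}\;n^{-2/3}$$
(Theorem 2). Almost all of this loss is avoidable, since a fixed admission threshold brings it down to $O(\log n/n)$ (Theorem 3).

Section II describes the model and Section III the policies. Section IV contains the analysis, Section V evaluates an example, and Section VI concludes.

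## II. Queuing with Rewards and Long Deadlines

Job $J_i$ arrives at time $t_i$ with deadline $D_i$ and reward $W_i$, both known on arrival. It earns its reward if its service starts by the *expiry* $e_i=t_i+D_i$. There is one non-preemptive server. We assume the following throughout.

- **A1.** Arrivals are Poisson with fixed rate $\lambda>1$, and every service time is 1. Deadlines and rewards are i.i.d. sequences, independent of each other and of the arrivals.
- **A2.** $D_i=nX_i$, where $X_i>0$ has finite mean and continuous distribution function $G$, and $G(z)/z\to g\in(0,\infty)$ as $z\downarrow0$.
- **A3.** $W_i\ge0$ has finite mean and continuous distribution function $F$. At a point $w^*$ with $\lambda(1-F(w^*))=1$, the function $F$ has derivative $f>0$.

Write $\bar F=1-F$ and $\bar G=1-G$. By A2 there is a constant $\gamma$ with $G(z)\le\gamma z$ for all $z\ge0$. Hence every nonincreasing $\varphi\ge0$ satisfies
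$$\mathbb E\varphi(D)\le\frac\gamma n\int_0^\infty\varphi(s)\,ds.\tag{1}$$

**Definition 1.** Let $y(w)=1-\lambda\bar F(w)$. The *rank* of $J_i$ is $Y_i=y(W_i)$.

Ranks are uniform on $[1-\lambda,1]$ and are almost surely ordered as the rewards are. Jobs of rank above $y$ arrive at rate $1-y$, and $w^*$ has rank 0.

**Definition 2.** The *fluid bound* is
$$U^*=w^*+\lambda\,\mathbb E(W-w^*)^+=\int_0^\infty\min\{1,\lambda\bar F(w)\}\,dw.$$

A served job earns at most $w^*+(W-w^*)^+$, and at most one job starts per unit time. So no policy, even a clairvoyant one, has a long-run reward rate above $U^*$.

## III. Scheduling Policies

### A. Maximum Utility with Dropping

For unit service times, the policy of [6] is as follows. Waiting jobs are sorted by expiry. A job is *late* if serving the queue in this order would start it after its expiry. Ties have probability zero.

> **On an arrival.** If the server is idle, start the job. Otherwise insert it in the queue. If some job is now late, let $k$ be the first late position, and drop the job of least reward among the first $k$.
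>
> **On a service completion.** Start the second waiting job if its reward exceeds that of the first and the first can wait one more time unit. Otherwise start the first, if there is one.

After each event no job is late. Of the service rule we use only this fact and the following property.

**(P)** When a job starts, at most one waiting job has an earlier expiry.

Our results therefore also hold if the first job is always served.

### B. Filtered MUD

For comparison we use a policy with a parameter $\kappa\in(0,1)$.

> **Filtered MUD.** Reject on arrival every job of rank at most $\kappa$. Apply MUD to the remaining jobs.

Under either policy, $J_i$ is present only within $[t_i,e_i+1]$. Let the input run over the whole time axis. Since $\mathbb EX<\infty$, these intervals leave gaps arbitrarily far in the past and in the future, and the system is empty in each gap. Each policy therefore has a stationary ergodic version, with which a system started empty eventually coincides. We work with this version.

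## IV. MUD Performance Analysis

Let $U_n$ be the reward rate of MUD. Let $p_n(y)$ be the probability that an extra job of rank $y$, with an independent deadline, is dropped. By the Mecke formula for Poisson processes [11], jobs of rank above $y$ are dropped at rate
$$\Delta_n(y)=\int_y^1p_n(v)\,dv.$$
Put $\Lambda_n(y)=\Delta_n(y)-\max(-y,0)$. Jobs of rank above $y$ are then served at rate $\min(1,1-y)-\Lambda_n(y)$. Thus $0\le\Lambda_n\le1$, the function $\Lambda_n$ is 1-Lipschitz, and
$$U^*-U_n=\int_0^\infty\Lambda_n(y(w))\,dw.\tag{2}$$

We first bound $\Lambda_n$ away from rank 0, and then bound $p_n$ from above near rank 0. The matching lower bound will follow from the capacity of the server.

### A. Queue Structure

In a busy period that begins at time $b$, the *slots* are the times $b+1,b+2,\dots$. For $t$ in this period and $x\ge t$, let $c_t(x)$ be the number of slots in $(t,x]$. It differs from $x-t$ by less than 1. Since no job is late, at most $c_t(x)$ waiting jobs expire by $x$.

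**Definition 3.** The point $x$ is *$y$-full* at time $t$ if $c_t(x)$ waiting jobs expire by $x$ and all of them have rank above $y$. These jobs form the *block* of $x$. When a drop occurs, the arriving job is its *trigger*, and the expiry of the first late job is its *horizon*.

Part (b) below is a version of the slot monotonicity of plans in [5].

**Lemma 1.** (a) Suppose $J_j$ is dropped with trigger $J_i$ and horizon $x$. Then $e_i,e_j\le x$ and $Y_i\ge Y_j$. The point $x$ is $Y_j$-full just after the drop, and it is $y$-full just before the arrival for every $y<Y_j$.

(b) If $x$ is $y$-full at time $s$, then every job started in $(s,x]$ has rank above $y$.

*Proof.* (a) Let the drop occur at time $t$, with first late position $k$. The insertion does not delay jobs ahead of $J_i$, so $J_i$ is among the first $k$. Position $k$ is late and no earlier position is, so $c_t(x)=k-1$. The claims follow because $J_j$ has the least rank among these $k$ jobs.

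(b) We show that, up to time $x$, some $x'\ge x$ is always $y$-full.

Consider an arrival $J_i$. If no job of the block is dropped, $x'$ stays $y$-full. If one is dropped, then $Y_i>y$ by (a). When $e_i\le x'$, the new job replaces the dropped one in the block. When $e_i>x'$, the horizon of the drop exceeds $x'$ and is $y$-full by (a).

Now consider a slot $u\le x$. Just before $u$ the block is nonempty. If it has one job, that job expires before $u+1$ and is started. Otherwise it contains the first two waiting jobs. In both cases a job of the block starts, and $x'$ stays $y$-full. ∎

### B. Jobs Far from the Cutoff

We will use the inequality
$$(1-\kappa)(\exp\kappa-1)\le\kappa-\kappa^2/2,\qquad 0\le\kappa\le1.\tag{3}$$

Let $N_y(h)$ count the jobs of rank above $y$ that arrive before time 0 and expire in $(0,h]$. This is a Poisson process in $h$ with intensity $(1-y)\bar G(h/n)$. Let $m_y(h)$ be its mean, and put
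$$\pi_y(d)=\mathbb P\big(N_y(h)\ge h-1\text{ for some }h\ge d\big).$$
Apply the maximal inequality to the martingale $\exp\{\kappa N_y(h)-(\exp\kappa-1)m_y(h)\}$. By (3),
$$m_y(h)\le(1-\kappa)h\ \text{ for all }h\ge d\quad\Longrightarrow\quad\pi_y(d)\le3\exp(-\kappa^2d/2).\tag{4}$$

We count drops by their triggers. By Lemma 1(a) and the Mecke formula, drops of rank above $y$ whose horizon is at least $H$ time units ahead occur at rate at most
$$(1-y)\,\mathbb E\,\pi_y(\max(D,H)).\tag{5}$$

**Lemma 2.** There is a constant $C$ such that, for all $n\ge1$ and all ranks $y\ne0$,
$$\Lambda_n(y)\le\frac{C(1-y)}{ny^2}.$$

*Proof.* For $y>0$, combine (5) with $H=0$, (4) with $\kappa=y$, and (1).

Let $y<0$, and call a job *high* if its rank exceeds $y$. We must show that high jobs are served at rate $1-O(1/(ny^2))$. We may assume that $n$ is large.

*Step 1: the server is rarely idle.* Choose $\delta>0$ with $\lambda'=\lambda\bar G(\delta)>1$. Let $A(u)$ count the arrivals in $(-u,0]$ with deadline above $\delta n$. By Lemma 1(a), such a job triggers no drop while fewer than $\delta n-1$ jobs wait. Also, no arrival shortens the queue.

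Suppose the server is idle at time 0, and let $-u$ be the last time the queue length fell below $\delta n-1$. Such a time exists almost surely, since otherwise $A(u)\le u+1$ for all $u$. At least $\delta n-2+A(u)$ jobs have been served since then, so $u-A(u)\ge\delta n-2$.

Choose $\beta>0$ with $\lambda'(1-\exp(-\beta))=\beta$. Then $\exp\{\beta(u-A(u))\}$ is a martingale, and
$$\mathbb P(\text{idle})\le\exp\{-\beta(\delta n-2)\}.\tag{6}$$

*Step 2: comparison with parking.* We use the classical parking rule [12]. Fix a busy period $[b,b')$, and extend its slots beyond $b'$. Consider first the *inherited* high jobs, those with $t_i\le b<e_i$. Then consider the high jobs arriving in $(b,b')$, in order of arrival. Each job takes the latest untaken slot in $(\max(t_i,b),e_i]$, and *fails* if there is none.

Suppose slot $u$ is untaken at a time $t\in[b,b')$ with $t<u$. Every high job that has arrived by $t$ and has expiry at least $u$ has then taken a slot after $u$. So for $x\ge u$,
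$$\#\{\text{high }J_i:\ t_i\le t,\ u\le e_i\le x\}\le\#\{\text{slots in }(u,x]\}.\tag{7}$$

Suppose MUD drops a high job at time $t$, with trigger $J_i$ and horizon $x$. Then $J_i$ is high, and we claim that it fails. Otherwise some slot $u\in(t,e_i]$ was untaken just before $t$. At that moment, the waiting jobs that expire before $u$ number at most the slots in $(t,u)$. Together with (7), at most $c_t(x)-1$ waiting high jobs expire by $x$. This contradicts Lemma 1(a).

So in this busy period MUD serves at least as many high jobs as there are slots taken by non-inherited jobs.

Let $\mathcal H$ be the stationary set of times $t$ such that, for every $z\ge0$, at most $z+1$ high jobs arrive by $t$ and expire in $(t+1,t+1+z]$. If a slot $u\le b'$ is never taken, then $[u-1,u)\subset\mathcal H$ by (7). The number of high jobs served in the period is therefore at least
$$(b'-b)-\operatorname{Leb}(\mathcal H\cap[b,b'))-\#\{\text{inherited jobs}\}.$$
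Taking long-run averages gives
$$\Lambda_n(y)\le\mathbb P(\text{idle})+\mathbb P(0\in\mathcal H)+\lambda\,\mathbb E\big[(1+N_y(\infty))\mathbf 1_{\text{idle at }0}\big].$$
The variable $N_y(\infty)$ is Poisson with mean at most $\lambda n\mathbb EX$. By (6) and the Cauchy–Schwarz inequality, the first and last terms are $O(1/n)$, uniformly in $y$.

*Step 3: untaken slots are rare.* Put $h=n|y|/(4\lambda\gamma)$. If $h<1$, then $ny^2$ is bounded and the lemma follows from $\Lambda_n\le1$. Otherwise $N(z)=N_y(1+z)-N_y(1)$ has intensity at least $1+|y|/2$ on $[0,h]$.

Let $\sigma$ be the first $z$ with $N(z)>z+1$, capped at $h$. If $0\in\mathcal H$, then $\sigma=h$. Optional stopping gives
$$2\ge\mathbb E[N(\sigma)-\sigma]\ge\tfrac12|y|\,\mathbb E\sigma\ge\tfrac12|y|h\,\mathbb P(0\in\mathcal H).$$
Hence $\mathbb P(0\in\mathcal H)\le16\lambda\gamma/(ny^2)$. ∎

### C. Jobs Near the Cutoff

Put $T=n^{2/3}$. Informally, MUD has not yet seen about $gh^2/(2n)$ of the jobs of positive rank that expire in the next $h$ time units. The number it has seen fluctuates by about $\sqrt h$. These two effects balance when $h$ is of order $T$.

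**Definition 4.** Given $0<\varepsilon<1<M$, a drop at time $t$ with horizon $x$ is *regular* if $\varepsilon T\le x-t\le MT$.

**Lemma 3.** Fix $K>0$. For all sufficiently large $M$, irregular drops of rank above $-Kn^{-1/3}$ occur at rate at most
$$(\lambda\gamma\varepsilon+\rho(M)+o(1))\,n^{-1/3},$$
where $\rho(M)\to0$ as $M\to\infty$.

*Proof.* If $x-t<\varepsilon T$, the trigger has deadline below $\varepsilon T$. Such jobs arrive at rate at most $\lambda\gamma\varepsilon n^{-1/3}$.

For long horizons, put $y=-Kn^{-1/3}$. By A2 there is $c\in(0,1/4]$ with $G(z/2)\ge4c\min(z,1)$ for all $z\ge0$. Let $\kappa(d)=c\min(d/n,1)$. For $h\ge d\ge MT$,
$$\frac{m_y(h)}h\le(1-y)\Big(1-\tfrac12G\big(\tfrac d{2n}\big)\Big)\le1+Kn^{-1/3}-2\kappa(d)\le1-\kappa(d),$$
provided $M\ge K/c$ and $n$ is large.

Apply (5) with $H=MT$, then (4) and (1). The range $d>n$ contributes an exponentially small amount. On the remaining range, the substitution $d=uT$ gives the claim with
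$$\rho(M)=3\gamma\int_0^\infty\exp\{-c^2\max(u,M)^3/2\}\,du.\qquad∎$$

The next lemma is the main step. It turns a statement about a threshold into one about the location of a maximum, as is done in monotone density estimation [8], [13].

Here we must also deal with a queue that keeps changing. We do so by following a rank level that rises at speed $g/n$. Within an interval of future expiries, the jobs overtaken by this level balance the new arrivals. A single random walk then describes the counts above the level at all nearby times.

**Lemma 4.** Fix $\eta\in\mathbb R$, $\varepsilon$ and $M$, and let $\Phi(u)=B(u)-(\eta-\varepsilon)u-gu^2/2$. An extra job $J_*$ of rank $\eta n^{-1/3}$ satisfies
$$\limsup_{n\to\infty}\mathbb P(J_*\text{ suffers a regular drop})\le q_{\varepsilon,M}(\eta):=\mathbb P\Big(\max_{[0,M]}\Phi\ge\max_{[-M,0]}\Phi\Big).$$

*Proof.* By stationarity we may let $J_*$ expire at time 0. Put
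$$I=[-MT,MT],\qquad\ell=n^{1/2},\qquad\theta(t)=(\eta-\varepsilon)n^{-1/3}+\frac{gt}n,\qquad\theta_-=\theta(-MT).$$
Choose $d_n$ with $\mathbb P(D>d_n)=n^{-1/12}$. Call a job *patient* if its deadline exceeds $d_n$, and *ordinary* otherwise.

For $a\le x$ and $t$ in $I$, define
$$R(a,x)=\{J_k:\ a<e_k\le x,\ Y_k>\theta(e_k)\},$$
$$R_t(a,x)=\{J_k:\ t_k\le t,\ a<e_k\le x,\ Y_k>\theta(\min(e_k,t))\}.$$
Define $V$ on $I$ by $V(0)=0$ and $V(x)-V(a)=|R(a,x)|-(x-a)$. Apart from $J_*$, the expiries counted by $R$ form a Poisson process of intensity $1-\theta(\cdot)$. By the functional central limit theorem,
$$n^{-1/3}V(uT)\Rightarrow\Phi(u)\quad\text{on }[-M,M].\tag{8}$$

The Appendix shows that, with probability tending to one, the following hold for all parameters in $I$, with uniform deterministic error bounds. They concern only the input.

- **C1.** $|R_t(a,x)|=x-a+V(x)-V(a)+o(n^{1/3})$.
- **C2.** Let $b+\ell\le z\le x$. Fewer than $x-b-2$ jobs of rank above $\theta_-$ either expire in $[z,x]$, or are ordinary and expire in $(b,z)$.
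- **C3.** At most $n^{1/2}$ jobs both arrive and expire in $I$.
- **C4.** Let $x-t\ge\varepsilon T$. Let $\mathcal P(t,x)$ be the set of ordinary jobs with $t_k\le t$, $t+\ell<e_k\le x$ and $\eta-\varepsilon<n^{1/3}Y_k<\eta$. Then $|\mathcal P(t,x)|\ge\varepsilon^2n^{1/3}/2$.
- **C5.** Let $\mathcal E$ be the set of jobs with $e_k\in I$ and $Y_k\le\theta(e_k)$ that either have $Y_k>\theta(e_k-\ell)$, or are patient and have $Y_k>\theta_-$. Then $|\mathcal E|=o(n^{1/3})$.

Assume C1–C5, and suppose that $J_*$ suffers a regular drop at time $t$ with horizon $x$. Then $-MT\le t\le0\le x\le MT$. The block of $x$ just after the drop has $c_t(x)$ jobs, all of rank above $\eta n^{-1/3}>\theta(t)$. We prove that
$$V(x)\ge V(\tau)-o(n^{1/3})\quad\text{uniformly for }\tau\in[-MT,0].\tag{9}$$
The lemma then follows from (8) and the portmanteau theorem.

If $\tau\ge t$, at most $c_t(\tau)$ jobs of the block expire by $\tau$. Hence $|R_t(\tau,x)|\ge x-\tau-1$, and C1 gives (9).

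Now let $\tau<t$. Call a service start at time $s$ *bad* if it opens a busy period, or its job expires after $x$, or its job has rank at most $\theta(s)$. Let $a$ be the time of the last bad start in $(\tau,t]$, or $a=\tau$ if there is none. The server is busy throughout $[a,t]$.

Let $\mathcal A$ consist of the block and the jobs started in $(a,t]$. It contains one job for each slot in $(a,x]$. All its members expire in $(a,x]$ and have rank above $\theta_-$.

*Step 1: ordinary jobs are not served far ahead.* We claim that an ordinary job $J_k$ with $e_k\le x$, started at a time $s\le t$, satisfies
$$e_k<\max(s,a)+\ell.\tag{10}$$
Put $b=\max(s,a)$. At least $x-b-1$ members of $\mathcal A$ have not started by time $b$, and they expire in $(b,x]$. Consider those that expire before $e_k$. By (P), all but at most one of them arrived after $s\ge t_k$. These have shorter deadlines than $J_k$, so they are ordinary. If (10) failed, C2 would be contradicted with $z=e_k$.

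*Step 2: the case of no bad start.* We show that, whether or not there is a bad start,
$$\mathcal A\subset R_t(a,x)\cup\mathcal E.\tag{11}$$
The block lies in $R_t(a,x)$. A job $J_k$ started at $s\in(a,t]$ has $Y_k>\theta(s)$. If it is not in $R_t(a,x)$, then also $Y_k\le\theta(e_k)$. It is either patient or, by (10), has $s>e_k-\ell$. In both cases it belongs to $\mathcal E$.

If there is no bad start, (11) and C5 give $|R_t(\tau,x)|\ge x-\tau-o(n^{1/3})$. Then C1 gives (9).

*Step 3: a bad start is impossible for large $n$.* Suppose the start at $a$ opens a busy period or serves a job expiring after $x$. By (P), all but at most one member of $\mathcal A$ arrived after $a$. Since $|\mathcal A|\ge\varepsilon T-1$, this contradicts C3.

Suppose instead that the job started at $a$ has rank at most $\theta(a)$. Write $R_a=R_a(a,x)$ and $R_t=R_t(a,x)$, and let $\mathcal S$ be the set of jobs started by time $a$.

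Members of $R_a$ have rank above $\theta(a)$ and expire after $a$. By Lemma 1, none of them has been dropped by time $a$. So all of $R_a\setminus\mathcal S$ is waiting at time $a$, and
$$|R_a\setminus\mathcal S|\le x-a+1.$$

A job in $(R_a\cap\mathcal S)\setminus R_t$ has $\theta(a)<Y_k\le\theta(e_k)$. It is either patient or, by (10), has $e_k<a+\ell$. Hence it lies in $\mathcal E$. Moreover, $|R_t|=|R_a|+o(n^{1/3})$ by C1. Therefore
$$|R_t\setminus\mathcal S|\le|R_a|-|R_a\cap\mathcal S|+o(n^{1/3})\le x-a+o(n^{1/3}).\tag{12}$$

On the other hand, $\mathcal P(t,x)\subset R_t$. By (10), no member of $\mathcal P(t,x)$ has started by time $t$, and their ranks are too low for them to be in the block. With (11), this shows that $R_t\setminus\mathcal S$ contains the disjoint sets $\mathcal A\setminus\mathcal E$ and $\mathcal P(t,x)$. By C4 and C5,
$$|R_t\setminus\mathcal S|\ge x-a+\varepsilon^2n^{1/3}/2-o(n^{1/3}),$$
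which contradicts (12). ∎

### D. The Drop Probability and the Reward Loss

Let $\Theta=(4g)^{1/3}Z$.

**Theorem 1.** Under A1–A3, as $n\to\infty$,
$$\int_{1-\lambda}^1\big|\,p_n(y)-\mathbb P(\Theta>n^{1/3}y)\,\big|\,dy=o(n^{-1/3}).$$

*Proof.* Put $\hat p_n(\eta)=p_n(\eta n^{-1/3})$ and $p(\eta)=\mathbb P(\Theta>\eta)$. We must show that $\int|\hat p_n-p|\to0$ over the rescaled range of ranks.

Complete the square in $\Phi$. By the stationary increments and scaling of $B$, the unique maximizer of $\Phi$ on $\mathbb R$ is distributed as
$$(2/g)^{2/3}Z-\frac{\eta-\varepsilon}g=\frac{\Theta-\eta+\varepsilon}g.$$
Hence $q_{\varepsilon,M}(\eta)\to p(\eta-\varepsilon)$ as $M\to\infty$.

Fix $K>0$ and split $\hat p_n$ into its regular and irregular parts. Lemmas 3 and 4 and the reverse Fatou lemma give
$$\limsup_n\int_{-K}^K(\hat p_n-p)^+\le\int_{-K}^K(q_{\varepsilon,M}-p)^++\lambda\gamma\varepsilon+\rho(M).$$
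Letting $M\to\infty$ and then $\varepsilon\to0$ shows that the left side is zero.

For the other direction we use the capacity bound $\Delta_n(y)\ge-y$. Together with Lemma 2, it gives
$$\int_{-K}^K\hat p_n=n^{1/3}\big[\Delta_n(-Kn^{-1/3})-\Delta_n(Kn^{-1/3})\big]\ge K-\frac C{K^2}.$$
By the symmetry of $Z$, we have $\int_{-K}^Kp=K$. Since $|v|=2v^+-v$,
$$\limsup_n\int_{-K}^K|\hat p_n-p|\le\frac C{K^2}.$$

Finally,
$$\int_{\eta>K}\hat p_n=n^{1/3}\Lambda_n(Kn^{-1/3}),\qquad\int_{\eta<-K}(1-\hat p_n)\le n^{1/3}\Lambda_n(-Kn^{-1/3}),$$
where the inequality holds because the total service rate is at most 1. Both quantities are $O(K^{-2})$ by Lemma 2. The corresponding integrals of $p$ and $1-p$ tend to zero as $K\to\infty$, because $\mathbb E|Z|<\infty$. Letting $K\to\infty$ completes the proof. ∎

**Theorem 2.** Under A1–A3,
$$\lim_{n\to\infty}n^{2/3}(U^*-U_n)=\frac{\mathbb E\Theta^2}{2\lambda f}=2^{1/3}\,\mathbb EZ^2\,\frac{g^{2/3}}{\lambda f}.$$

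*Proof.* Put $\psi_n(\eta)=n^{1/3}\Lambda_n(\eta n^{-1/3})$. By Theorem 1, locally uniformly,
$$\psi_n(\eta)\to\psi(\eta):=\mathbb E(\Theta-\eta)^+-\max(-\eta,0).$$
By symmetry $\psi(\eta)=\mathbb E(\Theta-|\eta|)^+$, so $\int\psi=\mathbb E\Theta^2/2$. Lemma 2 and the Lipschitz property give $\psi_n(\eta)\le C'/(1+\eta^2)$ for a constant $C'$.

By A3, $|y(w)|\ge c'\min(|w-w^*|,1)$ for some $c'>0$. Since $1-y(w)=\lambda\bar F(w)$ is integrable, Lemma 2 shows that the range $|w-w^*|>1$ contributes $O(1/n)$ to (2).

On the remaining range substitute $w=w^*+vn^{-1/3}$. Then $n^{1/3}y(w)\to\lambda fv$ and $|n^{1/3}y(w)|\ge c'|v|$. Dominated convergence gives
$$n^{2/3}(U^*-U_n)\to\int_{\mathbb R}\psi(\lambda fv)\,dv=\frac{\mathbb E\Theta^2}{2\lambda f}.\qquad∎$$

### E. Comparison with the Best Policy

**Theorem 3.** Assume A1–A3 and choose $\delta$ with $G(\delta)=1/2$. Filtered MUD with $\kappa=10\log n/(\delta n)$ has reward rate $U^*-O(\log n/n)$. Consequently, Theorem 2 remains true when $U^*$ is replaced by the optimal online reward rate or by the optimal clairvoyant reward rate.

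*Proof.* Jobs of positive rank bring reward at rate $U^*$, so the admitted jobs bring reward at rate $U^*-O(\kappa)$. It suffices to show that later drops cost $O(1/n)$ per unit time.

Consider a drop at time $t$ with trigger $J_i$ and horizon $x$. Let $s<t$ be the last start that opened a busy period or served a job expiring after $x$. Take the jobs started in $(s,t]$, together with the $c_t(x)$ jobs of expiry at most $x$ that wait just before $t$. There are at least $x-s-1$ of them, and they all expire by $x$. By (P), all but at most one arrived after $s$.

Put $u=\lceil t-s\rceil$, $v=\lceil x-t\rceil$ and $L=u+v$. Then $L\ge D_i$, and at least $L-4$ admitted jobs other than $J_i$ both arrive and expire in $[t-u,t+v]$.

For each $L$ there are at most $L+1$ pairs $(u,v)$. For a fixed pair, this count is Poisson with mean
$$\mu_L=(1-\kappa)\int_0^LG(z/n)\,dz.$$
We bound the probability that it reaches $L-4$ by exponential moments and (3).

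- If $L\le\delta n$, then $\mu_L\le L/2$. The parameter $1/2$ gives the bound $\exp(2-L/8)$.
- If $L>\delta n$, then $\mu_L\le(1-\kappa)(L-\delta n/2)$. The parameter $\kappa$ gives the bound $\exp(4-\kappa\delta n/2-\kappa^2L/4)$.

So, whatever its reward, an admitted job triggers a drop with probability at most
$$\sum_{L\ge1}\frac{\gamma L}n(L+1)\exp(2-L/8)+n^{-5}\sum_{L\ge1}(L+1)\exp(4-\kappa^2L/4).$$
This is $O(n^{-1})+O(n^{-5}\kappa^{-4})=O(1/n)$. The dropped job is worth no more than its trigger, and $\mathbb EW<\infty$, so drops cost $O(1/n)$ per unit time.

Both optimal rates lie between the rate of Filtered MUD and $U^*$. Since $\log n/n=o(n^{-2/3})$, the last statement follows. ∎

## V. Numerical Example

The numerical factor in Theorem 2 is $2^{1/3}\mathbb EZ^2\approx0.332$.

Take exponential deadlines with mean $n$ and exponential rewards with mean $m$. These are the deadline and reward laws of the second simulation in [6], here with unit service times. Then $g=1$, $w^*=m\log\lambda$ and $\lambda f=1/m$. The limiting threshold has standard deviation about $0.815\,m\,n^{-1/3}$, and the loss per unit time is asymptotically about
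$$0.332\,m\,n^{-2/3}.$$
The leading term is the same for every fixed load $\lambda>1$.

## VI. Conclusion

Under A1–A3, MUD finds the fluid cutoff with an error of order $n^{-1/3}$ that follows Chernoff's distribution. This determines the leading term of its reward loss. That term depends on the deadline law only through its density at zero. The loss is of larger order than that of a fixed admission threshold, although the threshold needs traffic statistics and MUD does not.

Our proofs do not cover random service times, non-Poisson arrivals, or deadline laws whose density vanishes at zero. They also do not cover discrete rewards, where the tie-breaking rule of MUD comes into play.

## Appendix: Counting Estimates

We verify C1–C5. The extra job changes each count by at most one, which does not affect the estimates below, so we omit it.

Each set considered below has a Poisson number of members and depends on at most three parameters in $I$. By Bernstein's inequality, a Poisson variable with mean $\mu$ is within $\sqrt\mu\log n+\log^2n$ of $\mu$, except with probability at most $2\exp(-\frac14\log^2n)$. A union bound covers all integer parameter values.

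Rounding the parameters to integers changes a set only by jobs of two kinds:

- jobs that arrive or expire in a bounded number of intervals $[j,j+1]$, with $j$ an integer;
- jobs that expire in $I$ and have rank in one interval $[\theta(j),\theta(j+1)]$.

These counts have bounded means, so the same union bound makes all of them $O(\log^2n)$. Hence, with probability tending to one, every count below equals
$$\mu+O(\sqrt\mu\log n+\log^2n),\tag{13}$$
where $\mu$ is its mean, simultaneously for all real parameters.

**C1.** The sets $R_t(a,x)$ and $R(a,x)$ differ only in jobs with expiry $z>t$. The differences $R_t\setminus R$ and $R\setminus R_t$ have respective intensities
$$\frac{g(z-t)}n\,\bar G\Big(\frac{z-t}n\Big)\qquad\text{and}\qquad(1-\theta(z))\,G\Big(\frac{z-t}n\Big).$$
By A2, both equal $(1+o(1))\,g(z-t)/n$ uniformly on $I$. The two means are therefore $O(n^{1/3})$ and differ by $o(n^{1/3})$. Applying (13) to each difference gives C1.

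**C2.** The mean is
$$(1-\theta_-)\big[x-b-n^{-1/12}(z-b)\big]\le x-b-n^{5/12}+O(n^{1/3}),$$
and the error in (13) is $O(n^{1/3}\log n)$.

**C3.** The mean is at most $2\lambda MT\,G(2MT/n)=O(n^{1/3})$.

**C4.** The mean is
$$\varepsilon n^{-1/3}\int_{t+\ell}^x\mathbb P(z-t\le D\le d_n)\,dz\ge(1-o(1))\,\varepsilon^2n^{1/3}.$$

**C5.** The mean is at most
$$2MT\big(g\ell/n+2Mg\,n^{-1/3}n^{-1/12}\big)=O(n^{1/4}).$$

In each case (13) gives the stated bound.
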